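\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,titlesec}
\usepackage[hidelinks]{hyperref}
\titleformat{\section}{\normalfont\scshape\centering}{\thesection.}{0.5em}{}
\titleformat*{\subsection}{\itshape}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\TV}{TV}
\newcommand{\defeq}{\coloneqq}
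\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=4pt}

\title{\bf A \L ojasiewicz Inequality for Total-Variation Problems\\
with Analytic Kernels and an $L^2$ Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
We study minimization in $L^2(\Omega)$ of an analytic, possibly nonconvex
loss $\Phi(Kz)$ plus a positive $L^2$ cost and the unsmoothed isotropic
total variation. The linear operator $K$ has a real-analytic kernel, and
$\Omega$ is a box or a bounded analytic domain of dimension at most seven.
We prove a \L ojasiewicz inequality at every stationary point, with no
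nondegeneracy or genericity hypothesis. The inequality can fail if the
kernel is only smooth or if the $L^2$ cost is removed. When the loss is
bounded below and has a Lipschitz gradient, we apply the inequality to
Antil's relative-gap trust-region method in the $L^2$ metric. The bound on
outer trials improves from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-p})$
with a problem-dependent $p<1$, uniformly over control meshes that resolve
the tolerance. With Cauchy steps or uniformly convex models, the whole
sequence of undiscretized iterates converges strongly and has finite
length. The results cover semilinear elliptic control with a spectral
state space, with a control region separated from the observation and the
nonlinearity, or on an interval with an analytic target.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let $\Omega\subset\R^N$ be a bounded domain and let $K$ be a bounded
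linear map from $L^2(\Omega)$ into a real Hilbert space $H$.
For $\alpha,\beta>0$, we consider
\begin{equation}\label{eq:problem}
 \min_{z\in L^2(\Omega)}F(z)\defeq
 \Phi(Kz)+\frac\alpha2\norm z^2+\beta\TV(z),
\end{equation}
where $\TV(z)=|Dz|(\Omega)$ is the Euclidean total variation and
$\Phi:H\to\R$ may be nonconvex. Phase retrieval, deblurring with a robust
loss, and some nonlinear control problems have this form.

Antil \cite{Antil} analyzes a trust-region method for composite problems
whose proximal steps are certified by a relative primal--dual gap.
The stationarity measure tends to zero and reaches a tolerance
$\varepsilon$ within $O(\varepsilon^{-2})$ outer trials.
That analysis does not show that the iterates converge. Its bound is also
far from the two trials per mesh reported there for total-variation
control. Smoothness of the loss alone cannot improve the worst case:
Hamaguchi, Marumo, and Takeda \cite{HMT} show that deterministic methods
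need order $\varepsilon^{-2}$ proximal calls over general convex
regularizers, even when the smooth term is quadratic.

In finite dimensions, both convergence and rates are obtained from the
Kurdyka--\L ojasiewicz (K\L) inequality \cite{AMA,AB,ABS}.
It holds for an analytic loss plus a discretized total variation because
that objective is subanalytic \cite{BDL}, but the exponent and the constant
may deteriorate under mesh refinement. In Hilbert space, the consequences
of the inequality are also known \cite{BDLM,FGP}; the difficulty is to
verify it. Simon's theorem \cite{Simon} requires an analytic functional,
whereas $\TV$ is nowhere continuous on $L^2(\Omega)$.
Hauer and Maz\'on \cite{HM} verify the inequality for the total variation
itself at its minimizers. We know of no earlier result for a class of
nonconvex objectives containing the undiscretized total variation that
allows arbitrary degenerate stationary points.

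We prove such a result when $\Phi$ and the kernel of $K$ are analytic,
$\Omega$ is a box or an analytic domain, and $N\le7$.
Let $\cG(z)$ be the primal--dual gap of the convex problem obtained by
linearizing the loss at $z$. For every stationary point $\bar z$, there
are $\theta\in[\frac12,1)$ and $C$ such that
\begin{equation}\label{eq:intro}
 |F(z)-F(\bar z)|^{2\theta}\le C\,\cG(z)
 \le\frac C{2\alpha}\dist(0,\partial F(z))^2
\end{equation}
when $z$ is near $\bar z$ and $F(z)$ is near $F(\bar z)$.
If $\Phi$ is bounded below, each sublevel set carries only finitely many
stationary values, and one inequality holds on the entire sublevel set.
This gives the trust-region results in Section~\ref{sec:trust}.

The proof uses the superlevel sets of the solution of the linearized
problem. They minimize prescribed-curvature functionals and can bifurcate
or jump as the data vary. They nevertheless depend analytically on the
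data once the volume displaced by each boundary component is fixed,
and the number of jumps is locally bounded. An explicit primitive then
integrates over all levels. It expresses the dual functional as a
critical value of an analytic function with finitely many additional
variables, to which Simon's theorem applies.

Several geometric ingredients are classical. The level-set description
is recalled from \cite{CCN}, and the regularity theory is due to Tamanini
\cite{Tamanini}. The use of volume to exclude a curve of minimizers follows
Tomi \cite{Tomi}. The closest geometric results are the semianalyticity of
isoperimetric profiles by Grimaldi, Nardulli, and Pansu \cite{GNP} and the
\L ojasiewicz inequality for isoperimetric regions by Chodosh, Engelstein,
and Spolaor \cite{CES}, who also show that smooth metrics do not suffice.
Those works keep the ambient data fixed. Here a continuum of level sets
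is coupled through data that vary in an infinite-dimensional space.
De Castro, Duval, and Petit \cite{DDP} study the stability of
total-variation reconstructions under a nondegeneracy condition on the
level sets, which we do not impose.

\paragraph{Scope.}
The exponent and the constants depend on the problem and are not explicit.
The trust-region theorem uses the $L^2$ metric, whereas the experiments in
\cite{Antil} use the $H^1$ metric. Inner iterations are not counted.
For the fully distributed semilinear problem of \cite{Antil}, we prove the
inequality when $N=1$ and the target is analytic, and when $N\le4$ and the
state, but not the control, is restricted to a spectral Galerkin space.
The fully distributed problem with the exact state equation remains open
for $N\ge2$.

\section{Problem setting}
\label{sec:setting}
Unlabeled norms and inner products are those of $L^2(\Omega)$.
For $\rho>0$, let $\cA_\rho$ be the Banach space of bounded holomorphic
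functions on $\{x\in\mathbb C^N:\dist(x,\overline\Omega)<\rho\}$ that are
real at real points, with the supremum norm. Maps between Banach spaces
are called analytic if they are locally sums of norm-convergent power
series. The letters $c,C$ denote positive constants that may change
between occurrences.

\begin{assumption}\label{ass:basic}
The dimension satisfies $1\le N\le7$, and $\Omega$ is an open box or a
bounded domain with real-analytic boundary. The adjoint $K^*$ is bounded
from $H$ into $\cA_{2\rho}$ for some $\rho>0$. The function $\Phi$ is
analytic and bounded below.
\end{assumption}

The condition on $K$ holds if $Kz=\int_\Omega k(x)z(x)\dd x$ with an
$H$-valued kernel $k$ that is analytic near $\overline\Omega$.
Gaussian convolution and Fourier measurements at bounded frequencies are
examples. The rank of $K$ may be infinite, and the measured data, which
enter through $\Phi$, need no spatial regularity.
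Write $\cA\defeq\cA_\rho$. By Montel's theorem, $K^*:H\to\cA$ is compact.
In particular, $K$ is compact.

Set
\[
 f_0\defeq\Phi\circ K,\qquad
 J(z)\defeq\frac\alpha2\norm z^2+\beta\TV(z),\qquad
 Sg\defeq\arg\min_z\{J(z)-(g,z)\}.
\]
The denoising map $S$ is Lipschitz on $L^2(\Omega)$ and is the gradient of
the conjugate $J^*$. We write
$\partial F(z)=\nabla f_0(z)+\partial J(z)$ and call $z$ stationary if
$0\in\partial F(z)$. With $g(z)\defeq-\nabla f_0(z)$, define
\begin{equation}\label{eq:gap}
 \cG(z)\defeq J(z)+J^*(g(z))-(g(z),z).
\end{equation}
These definitions, and the rest of this section, apply to any
continuously differentiable $f_0$.

\begin{lemma}[Gap and stationarity]\label{lem:gap}
For $z\in\dom F$,
\begin{equation}\label{eq:gap_bounds}
 \frac\alpha2\norm{z-Sg(z)}^2\le\cG(z)
 \le\frac1{2\alpha}\dist(0,\partial F(z))^2.
\end{equation}
Stationarity is equivalent to $z=Sg(z)$ and to $\cG(z)=0$.
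\end{lemma}
\begin{proof}
The function $J-(g(z),\cdot)$ is $\alpha$-strongly convex, has minimizer
$Sg(z)$, and has subdifferential $\partial F(z)$ at $z$.
Its value at $z$ exceeds its minimum by $\cG(z)$.
Strong convexity at $Sg(z)$ and at $z$ gives the two inequalities.
\end{proof}

\begin{definition}[Gap property]\label{def:gap}
The objective $F=f_0+J$ has the \emph{gap property} if the following holds
for every $F_0>\inf F$. The set $\cV$ of values of $F$ at stationary points
in $\{F\le F_0\}$ is finite and nonempty, and there are
$\theta\in[\frac12,1)$ and $C$ such that
\begin{equation}\label{eq:gap_property}
 \dist(F(z),\cV)^{2\theta}\le C\,\cG(z)
 \qquad\text{whenever }F(z)\le F_0.
\end{equation}
\end{definition}

\section{Level sets for analytic data}
\label{sec:levels}
This section describes $J^*$ on $\cA$ for a domain as in
Assumption~\ref{ass:basic}. Rescaling $z$ by $\beta/\alpha$ and $g$ by
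$\beta$ reduces all statements to $\alpha=\beta=1$, which we assume here.
Subsets of $\Omega$ are identified up to null sets and compared in the
distance $|E\triangle E'|$. Define
\[
 \cP_g(E)\defeq\TV(1_E)-\int_Eg\dd x.
\]
For bounded $g$, one has $|Sg|\le\norm g_\infty$, and both $\{Sg>t\}$ and
$\{Sg\ge t\}$ minimize $\cP_{g-t}$ for every $t\in\R$; see \cite{CCN}.
For $M>\norm g_\infty$ and $k\in L^2(\Omega)$, the coarea and layer-cake
formulas give
\begin{equation}\label{eq:coarea}
 \begin{aligned}
 J^*(g)&=-\frac{M^2}2|\Omega|-M\int_\Omega g\dd x
          -\int_{-M}^M\cP_{g-t}(\{Sg>t\})\dd t,\\
 (Sg,k)&=-M\int_\Omega k\dd x+\int_{-M}^M\int_{\{Sg>t\}}k\dd x\dd t.
 \end{aligned}
\end{equation}
If $g_n\to g$ uniformly, minimizers of $\cP_{g_n}$ have bounded perimeters.
By compactness in $\mathrm{BV}$ and lower semicontinuity, a subsequence
converges to a minimizer of $\cP_g$.

We use the following regularity theorem \cite{Tamanini}; see also
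\cite[Part~III]{Maggi}. Write $P$ for the perimeter. Suppose that
$2\le N\le7$ and that
\begin{equation}\label{eq:almost_min}
 P(E;B_r)\le P(E';B_r)+Cr^N
 \qquad\text{whenever }E\triangle E'\Subset B_r,\quad r<r_0,
\end{equation}
for all balls $B_r$ in an open set. Then $\partial E$ is a $C^{1,1/3}$
hypersurface there. If sets satisfying \eqref{eq:almost_min} with common
constants converge in $L^1$, their oriented boundaries converge locally
in $C^1$, with locally uniform $C^{1,1/3}$ bounds.

For a box, we extend sets and functions to a torus by even reflection.
Regularity statements then refer to these extensions.

\begin{lemma}[Regularity of minimizing sets]\label{lem:regularity}
Let $g\in\cA$ and let $E$ minimize $\cP_g$. Then
$\Sigma\defeq\overline{\Omega\cap\partial E}$ is a compact, possibly empty,
$C^{2,1/3}$ hypersurface that meets $\partial\Omega$ orthogonally.
If $g_n\to g$ in $\cA$ and minimizers $E_n$ of $\cP_{g_n}$ converge to $E$,
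then the corresponding oriented hypersurfaces converge to $\Sigma$ in
$C^{2,1/4}$.
\end{lemma}
\begin{proof}
For $N=1$, removing a component of $E$ or of its complement shows that
their lengths have a lower bound depending only on $\Omega$ and
$\norm g_\infty$. The claims follow. Let $N\ge2$.

Inside $\Omega$, minimality gives \eqref{eq:almost_min}. Extend $E$ across
$\partial\Omega$ by reflection along normals. The extension has no
perimeter on $\partial\Omega$. In a ball $B_r$ that meets the boundary,
the reflection distorts lengths by a factor $1+O(r)$.
Split a competitor along $\partial\Omega$, reflect its exterior part
inward, and compare each part with $E$. This gives
$P(E;B_r)\le(1+Cr)P(E';B_r)+Cr^N$.
Removing balls from $E$ shows that $P(E;B_r)\le Cr^{N-1}$, so
\eqref{eq:almost_min} holds for the extension, with constants depending
only on $\Omega$ and $\norm g_\infty$. For a box, the same argument applies
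with exact reflections in each face.

The regularity theorem now applies up to $\partial\Omega$. At a point of
$\partial\Omega$, the outer normal of the extended set is invariant under
the reflection, which proves orthogonality. Locally, each hypersurface is
a graph that solves the prescribed mean curvature equation with Lipschitz
right-hand side and the natural boundary condition. Schauder estimates
bound these graphs in $C^{2,1/3}$. Interpolation gives the convergence.
\end{proof}

\subsection{Volume coordinates}
A minimizing set may have a degenerate second variation. Fixing one volume
for each component of its boundary removes the degeneracy.

\begin{proposition}[Analytic charts]\label{prop:chart}
Let $g_0\in\cA$, let $E_0$ minimize $\cP_{g_0-t_0}$, and let
$\Sigma_1,\ldots,\Sigma_m$, $m\ge0$, be the components of its
hypersurface. There are $a,\delta>0$, disjoint neighborhoods $U_i$ of
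$\Sigma_i$ in $\overline\Omega$, sets $E(s,g)$, and analytic functions
$I_i(s_i,g)$, defined for $s\in(-2a,2a)^m$ and
$\norm{g-g_0}_{\cA}<\delta$, with these properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $E(s,g)$ is continuous in $(s,g)$, agrees with $E_0$ outside
$\bigcup_iU_i$, and satisfies $E(0,g_0)=E_0$ and
$|E(s,g)\cap U_i|=|E_0\cap U_i|+s_i$.
\item For $t\in\R$ and $k\in\cA$,
\begin{gather}
 \cP_{g-t}(E(s,g))=\cP_{g-t}(E_0)+\sum_i\bigl(I_i(s_i,g)+ts_i\bigr),
 \label{eq:chart_value}\\
 \partial_g\bigl[\cP_{g-t}(E(s,g))\bigr]k=-\int_{E(s,g)}k\dd x.
 \label{eq:chart_derivative}
\end{gather}
\item If $E$ minimizes $\cP_{g-t}$ and $\norm{g-g_0}_{\cA}$, $|t-t_0|$,
and $|E\triangle E_0|$ are less than $\delta$, then $E=E(s,g)$ with
$s\in(-a,a)^m$ and
\begin{equation}\label{eq:chart_critical}
 I_i'(s_i,g)+t=0\qquad(1\le i\le m).
\end{equation}
\end{enumerate}
Primes on $I_i$ denote derivatives in the first variable.
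\end{proposition}
\begin{proof}
We first choose a vector field $Y$ that is analytic near
$\overline\Omega$, tangent to $\partial\Omega$, and close on
$\Sigma=\bigcup_i\Sigma_i$ to the outer normal of $E_0$.
For a box, approximate the normal by a trigonometric polynomial field and
average over the reflections. For an analytic domain, let $\phi$ solve
$-\Delta\phi=1$ with zero boundary values. It is analytic near
$\overline\Omega$, positive in $\Omega$, and has nonzero gradient on
$\partial\Omega$. Take a polynomial field $Y_0$ close to the normal on
$\Sigma$ and set
\[
 Y\defeq Y_0-\frac{(Y_0\cdot\nabla\phi)\nabla\phi}{|\nabla\phi|^2+L\phi^2}.
\]
On $\Sigma$, the correction is small near $\partial\Omega$ by
orthogonality, and it is small elsewhere for large $L$.

Let $X_r$ be the flow of $Y$. For small $r_0$, the map
$(x,r)\mapsto X_r(x)$ identifies $\Sigma_i\times(-r_0,r_0)$ with a
neighborhood $U_i$ in which $E_0=\{r<0\}$, and these neighborhoods are
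disjoint. Let $j(x,r)>0$ be its Jacobian. Fix $i$ and replace
$E_0\cap U_i$ by $\{r<\psi(x)\}$, where $\psi$ is small in
$C^{2,1/4}(\Sigma_i)$. The volume and $\cP_g$ change by
\[
 \begin{aligned}
 V(\psi)&=\int_{\Sigma_i}\int_0^{\psi(x)}j(x,r)\dd r\dd\mathcal H^{N-1},\\
 \mathcal I(\psi,g)&=\int_{\Sigma_i}\Bigl(A(x,\psi,\nabla\psi)-1
       -\int_0^{\psi(x)}g(X_r(x))j(x,r)\dd r\Bigr)\dd\mathcal H^{N-1},
 \end{aligned}
\]
where $A$ is the area element of the graph. The flow extends
holomorphically to small complex $r$. Hence $j$ and $A$ are holomorphic
near zero in their arguments other than $x$. By Cauchy's estimates,
$g(X_r(x))=\sum_ng_n(x)r^n$ with $g_n$ linear in $g$ and
$\norm{g_n}_{C^{0,1}}\le C^{n+1}\norm g_{\cA}$.
Since H\"older spaces are Banach algebras, $V$ and $\mathcal I$ are
analytic. So is the system
\begin{equation}\label{eq:bordered}
 \partial_\psi\mathcal I(\psi,g)+tV'(\psi)=0,\qquad V(\psi)=s.
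\end{equation}
Its first equation consists of the Euler--Lagrange expression in
$C^{0,1/4}(\Sigma_i)$ and the natural boundary expression in
$C^{1,1/4}(\partial\Sigma_i)$. For a box, we use even functions on the
reflected hypersurface, and there is no boundary expression.

We solve \eqref{eq:bordered} for $(\psi,t)$ near $(0,t_0)$.
Its linearization is a scalar elliptic conormal problem with one
additional unknown and one additional equation, so it is Fredholm of index
zero \cite[Chapter~6]{GT}. Let $Q$ be the second variation of
$\mathcal I(\cdot,g_0)+t_0V$ at zero. It has the form
\[
 Q(v,v)=\int_{\Sigma_i}\bigl(\mathbf A\nabla v\cdot\nabla v
       +2v\,\mathbf b\cdot\nabla v+\mathbf c\,v^2\bigr)\dd\mathcal H^{N-1}
\]
with bounded coefficients and uniformly positive definite $\mathbf A$.
Minimality of $E_0$ gives $Q\ge0$ on $H^1(\Sigma_i)$.
An element $(v,\dot t)$ of the kernel satisfies
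$Q(v,\cdot)+\dot t\,V'(0)=0$ and $V'(0)v=0$.
Therefore $Q(|v|,|v|)=Q(v,v)=0$, and $|v|$ is a nonnegative weak solution
of the associated elliptic equation. By Harnack's inequality and
connectedness, $v$ either vanishes identically or has a strict sign in the
interior of $\Sigma_i$. Since $\int j(x,0)v=0$, we obtain $v=0$ and then
$\dot t=0$. This conclusion is immediate when $N=1$.

The analytic implicit function theorem gives locally unique analytic
solutions $\psi_i(s_i,g)$ and $t_i(s_i,g)$. Let $E(s,g)$ be the set with
these graphs and put $I_i(s_i,g)\defeq\mathcal I(\psi_i(s_i,g),g)$.
This proves (i) and \eqref{eq:chart_value}. Differentiating the volume
constraint gives $V'\partial_{s_i}\psi_i=1$ and $V'\partial_g\psi_i=0$.
The first equation in \eqref{eq:bordered} then yields $I_i'=-t_i$ and
$\partial_gI_i=\partial_g\mathcal I$, which proves
\eqref{eq:chart_derivative}.

Finally, decrease $\delta$. By Lemma~\ref{lem:regularity}, a minimizer as
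in (iii) consists of graphs that are as small as we wish in $C^{2,1/4}$.
Each graph solves \eqref{eq:bordered} with its own volume and with the
given $t$. Local uniqueness proves (iii).
\end{proof}

\subsection{The number of plateaus}

\begin{lemma}[Finitely many minimizing sets]\label{lem:isolated}
For $g_0\in\cA$ and $t_0\in\R$, the functional $\cP_{g_0-t_0}$ has finitely
many minimizers. In the chart at any of them, no $I_i''(\cdot,g_0)$
vanishes identically.
\end{lemma}
\begin{proof}
Suppose that $I_i''(\cdot,g_0)\equiv0$ in the chart at $E_0$.
By \eqref{eq:chart_critical} at $E_0$, the function $I_i(r,g_0)+t_0r$ is
constant. Varying only $s_i$ then gives a continuous curve of minimizers
with volumes $|E_0|+s_i$. Thus there is a nonisolated minimizer of larger
volume than $E_0$.

Conversely, if $E_0$ is not isolated, \eqref{eq:chart_critical} shows that
the zeros of some $I_i'(\cdot,g_0)+t_0$ accumulate at zero.
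Analyticity gives $I_i''(\cdot,g_0)\equiv0$.
The nonisolated minimizers form a compact set. If it were nonempty, an
element of largest volume would contradict the first paragraph.
All minimizers are therefore isolated, and both claims follow.
\end{proof}

Call $t$ a \emph{plateau level} of $z$ if $|\{z=t\}|>0$.

\begin{lemma}[Uniform decomposition of the range]\label{lem:pieces}
Let $g_0\in\cA$ and $M>\norm{g_0}_\infty$. There are a neighborhood $\cU$
of $g_0$ in $\cA$, finitely many charts, and an integer $n$ with the
following property. For each $g\in\cU$, there is a partition
$-M=t_0<\cdots<t_l=M$ with $l\le n$ such that, on each $(t_{j-1},t_j)$,
\[
 \{Sg>t\}=E(s(t),g)
\]
in one of the charts. The coordinates $s_i(t)\in(-a,a)$ are continuous and
nonincreasing and satisfy \eqref{eq:chart_critical}.
\end{lemma}
\begin{proof}
Call $(t,E)$ a minimizing pair for $g$ if $|t|\le M$ and $E$ minimizes
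$\cP_{g-t}$. Use the distance $\max\{|t-t'|,|E\triangle E'|\}$.
The minimizing pairs for $g_0$ form a compact set. Cover it by finitely
many open balls, each centered at such a pair and having half the radius
$\delta$ of its chart. Let $d$ be the smallest radius of these balls.
For $g$ in a small neighborhood $\cU$, the same balls cover all minimizing
pairs for $g$, by the compactness noted after \eqref{eq:coarea}.
Thus all minimizing pairs within distance $d$ of a given one lie in a
common chart.

By Lemma~\ref{lem:isolated}, each $I_i''(\cdot,g_0)$ has finitely many
zeros in $[-a,a]$, all of finite multiplicity. As $g\to g_0$, the
functions $I_i(\cdot,g)$ converge on $[-a,a]$ with all derivatives.
After shrinking $\cU$, Rolle's theorem bounds the number of zeros of
$I_i''(\cdot,g)$ in $[-a,a]$ uniformly for $g\in\cU$.

We now count the plateau levels of $Sg$. At most $|\Omega|/d$ of them have
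measure greater than $d$. At any other plateau level, $\{Sg>t\}$ and
$\{Sg\ge t\}$ lie in a common chart, with coordinates $s$ and $\tilde s$.
Their volumes differ, so $s_i<\tilde s_i$ for some $i$.
Equation~\eqref{eq:chart_critical} holds at both ends, and hence
$I_i''(\cdot,g)$ vanishes in $(s_i,\tilde s_i)$.
For a fixed chart and index $i$, the intervals belonging to distinct levels
are disjoint, because superlevel sets are nested and $s_i$ measures volume
in $U_i$. The number of plateau levels is therefore uniformly bounded.

Between plateau levels, $t\mapsto\{Sg>t\}$ is continuous and nonincreasing.
Adding at most $(2M+|\Omega|)/d$ further points makes both $t$ and
$|\{Sg>t\}|$ vary by at most $d$ on each open subinterval.
Each subinterval then lies in one chart.
\end{proof}

\subsection{An analytic representation of the dual functional}
The functional $J^*$ need not be twice differentiable on $\cA$.
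Its value and derivative can nevertheless be read from finitely many
analytic functions.

\begin{theorem}[Representation by critical values]\label{thm:representation}
Each $g_0\in\cA$ has a neighborhood $\cU$ in $\cA$ with the following
property. There are finitely many open sets $\Xi_\iota\subset\R^{n_\iota}$,
compact sets $\Xi_\iota^0\subset\Xi_\iota$, and analytic functions
$\cE_\iota:\cU\times\Xi_\iota\to\R$ such that, for every $g\in\cU$, some
$\iota$ and $\xi\in\Xi_\iota^0$ satisfy
\begin{equation}\label{eq:representation}
 \cE_\iota(g,\xi)=J^*(g),\qquad
 \partial_\xi\cE_\iota(g,\xi)=0,\qquad
 \partial_g\cE_\iota(g,\xi)k=(Sg,k)\quad(k\in\cA).
\end{equation}
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:pieces}, with $\norm g_\infty<M$ on $\cU$.
For each chart, define the analytic function
\begin{equation}\label{eq:primitive}
 \Pi(s,t,g)\defeq t\,\cP_g(E_0)+\frac{t^2}2|E_0|
 +\sum_i\Bigl(tI_i(s_i,g)+\frac{t^2}2s_i
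          +\frac12\int_0^{s_i}I_i'(r,g)^2\dd r\Bigr).
\end{equation}
Differentiation and \eqref{eq:chart_value} give
\begin{equation}\label{eq:primitive_derivatives}
 \partial_t\Pi=\cP_{g-t}(E(s,g)),\qquad
 \partial_{s_i}\Pi=\tfrac12\bigl(I_i'(s_i,g)+t\bigr)^2.
\end{equation}
Because the second expression is a square, both $\partial_s\Pi$ and
$\partial_s\partial_g\Pi$ vanish wherever \eqref{eq:chart_critical} holds.

Let $\iota$ run through the lists of $l\le n$ charts, with primitives
$\Pi_1,\ldots,\Pi_l$. The variable $\xi$ consists of
$t_1,\ldots,t_{l-1}\in\R$ and two coordinate vectors $s_j^-,s_j^+$ in the
$j$th chart. The compact set $\Xi_\iota^0$ is defined by $|t_j|\le M$ and
$|s_j^\pm|_\infty\le a_j$. With $t_0=-M$ and $t_l=M$, set
\[
 \cE_\iota(g,\xi)\defeq-\frac{M^2}2|\Omega|-M\int_\Omega g\dd x
 -\sum_{j=1}^l\bigl[\Pi_j(s_j^+,t_j,g)-\Pi_j(s_j^-,t_{j-1},g)\bigr].
\]

Given $g\in\cU$, take the partition and charts of Lemma~\ref{lem:pieces}.
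Let $s_j^-$ and $s_j^+$ be the limits of $s(t)$ at the left and right ends
of $(t_{j-1},t_j)$. The path $s(t)$ is continuous and of bounded variation,
so the chain rule holds with Stieltjes integrals. The terms containing
$\mathrm ds$ vanish for $\Pi_j$ and for $\partial_g\Pi_j$.
By \eqref{eq:primitive_derivatives} and \eqref{eq:chart_derivative}, the
$j$th bracket and its derivative in the direction $k$ are therefore
\[
 \int_{t_{j-1}}^{t_j}\cP_{g-t}(\{Sg>t\})\dd t
 \qquad\text{and}\qquad
 -\int_{t_{j-1}}^{t_j}\int_{\{Sg>t\}}k\dd x\dd t.
\]
Summing and using \eqref{eq:coarea} gives the first and third identities
in \eqref{eq:representation}.

Equation~\eqref{eq:chart_critical} extends to the endpoints, so the
derivatives of $\cE_\iota$ in $s_j^\pm$ vanish. Its derivative in $t_j$ is
$\partial_t\Pi_{j+1}(s_{j+1}^-,t_j,g)-\partial_t\Pi_j(s_j^+,t_j,g)$.
Both terms equal $\min\cP_{g-t_j}$, since this minimum is continuous in
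the level. Thus $\partial_\xi\cE_\iota=0$.
\end{proof}

\section{\L ojasiewicz inequality for the primal--dual gap}
\label{sec:inequality}
We first record how a local inequality in the variable $Kz$ yields the gap
property. The appendix uses the same argument.

\begin{lemma}[Passage to a sublevel set]\label{lem:global}
Let $f_0$ be continuously differentiable and bounded below, let $F=f_0+J$
attain its minimum, and let $K:L^2(\Omega)\to H$ be compact.
Suppose that continuous functions $G:H\to\R$ and $r:H\to[0,\infty)$ satisfy
\begin{equation}\label{eq:reduced_comparison}
 0\le F(z)-G(Kz)\le C\cG(z),\qquad r(Kz)^2\le C\cG(z)
 \qquad(z\in\dom F).
\end{equation}
Suppose also that, for each zero $\bar y$ of $r$, the number $G(\bar y)$ is
a stationary value of $F$ and, for some $\theta\in[\frac12,1)$ and $C$,
\begin{equation}\label{eq:reduced_inequality}
 |G(y)-G(\bar y)|^\theta\le Cr(y)\qquad\text{for $y$ near $\bar y$}.
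\end{equation}
Then $F$ has the gap property.
\end{lemma}
\begin{proof}
The set $\{F\le F_0\}$ is bounded, so the closure $\mathcal Y$ of its image
under $K$ is compact. We have $G\le F_0$ on $\mathcal Y$.
The hypotheses therefore identify $\cV$ with the set of values of $G$ at
the zeros of $r$ in $\mathcal Y$. It contains $\min F$.
Cover these zeros by finitely many neighborhoods in which
\eqref{eq:reduced_inequality} holds and $|G-G(\bar y)|\le1$.
In each neighborhood, $G$ is constant on the zeros of $r$, so $\cV$ is
finite. On the rest of $\mathcal Y$, $r$ has a positive lower bound.
With the largest of the exponents, we obtain
$\dist(G(y),\cV)^\theta\le Cr(y)$ on $\mathcal Y$.
Now \eqref{eq:reduced_comparison} gives
$\dist(F(z),\cV)\le C\cG(z)+C\cG(z)^{1/(2\theta)}$.
This proves \eqref{eq:gap_property} if $\cG(z)\le1$. Otherwise it follows
because its left side is bounded.
\end{proof}

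We use the following form of the \L ojasiewicz--Simon theorem
\cite{Simon,Chill,FM}. If a function $\mathcal L$ on a real Hilbert space
is analytic near a critical point $\bar x$ and its Hessian at $\bar x$ is
Fredholm, then there are $\theta\in[\frac12,1)$ and $C$ such that
\begin{equation}\label{eq:simon}
 |\mathcal L(x)-\mathcal L(\bar x)|^\theta\le C\norm{\nabla\mathcal L(x)}
 \qquad\text{for $x$ near $\bar x$}.
\end{equation}

\begin{theorem}[\L ojasiewicz inequality with total variation]\label{thm:main}
Let Assumption~\ref{ass:basic} hold and let $\alpha,\beta>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each stationary point $\bar z$ of \eqref{eq:problem}, there are
$\theta\in[\frac12,1)$ and $C,\delta>0$ such that \eqref{eq:intro} holds
whenever $\norm{z-\bar z}<\delta$ and $|F(z)-F(\bar z)|\le1$.
For this statement, $\Phi$ need only be defined and analytic near $K\bar z$.
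\item The objective $F$ has the gap property.
\end{enumerate}
\end{theorem}
\begin{proof}
For $y\in H$, write $v(y)\defeq-\nabla\Phi(y)$ and define
\[
 G(y)\defeq\Phi(y)+(v(y),y)_H-J^*(K^*v(y)),\qquad
 r(y)\defeq\norm{y-KSK^*v(y)}_H.
\]
Both functions are continuous. Since $g(z)=K^*v(Kz)$, equations
\eqref{eq:gap} and \eqref{eq:gap_bounds} give
\begin{equation}\label{eq:main_comparison}
 F(z)-G(Kz)=\cG(z),\qquad
 r(Kz)^2\le\frac{2\norm K^2}\alpha\cG(z).
\end{equation}
If $r(\bar y)=0$, then $\bar z=SK^*v(\bar y)$ satisfies $K\bar z=\bar y$.
It is therefore stationary, and $F(\bar z)=G(\bar y)$.

We prove \eqref{eq:reduced_inequality} at such a point. If it fails for
all $\theta$ and $C$, there are $y_n\to\bar y$ with
\begin{equation}\label{eq:contradiction}
 |G(y_n)-G(\bar y)|^{1-1/n}>n\,r(y_n).
\end{equation}
Put $v_n=v(y_n)$ and $\bar v=v(\bar y)$. Then $K^*v_n\to K^*\bar v$ in
$\cA$. Apply Theorem~\ref{thm:representation} at $g_0=K^*\bar v$.
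Along a subsequence, \eqref{eq:representation} holds at $g=K^*v_n$ with one
function $\cE$ and with parameters $\xi_n\to\bar\xi$. The function
\[
 \mathcal L(y,v,\xi)\defeq\Phi(y)+(v,y)_H-\cE(K^*v,\xi)
\]
is analytic near $(\bar y,\bar v,\bar\xi)$. By \eqref{eq:representation},
\[
 \mathcal L(y_n,v_n,\xi_n)=G(y_n),\qquad
 \nabla\mathcal L(y_n,v_n,\xi_n)=(0,\;y_n-KSK^*v_n,\;0).
\]
The gradient has norm $r(y_n)\to0$. Hence $(\bar y,\bar v,\bar\xi)$ is a
critical point with value $G(\bar y)$.
Since $K^*:H\to\cA$ is compact and $\xi$ is finite dimensional, the Hessian
at this point is a compact perturbation of the invertible operator
\[
 \begin{pmatrix}\nabla^2\Phi(\bar y)&I&0\\ I&0&0\\ 0&0&I\end{pmatrix}.
\]
Thus \eqref{eq:simon} gives $|G(y_n)-G(\bar y)|^\theta\le Cr(y_n)$ for some
$\theta<1$. For large $n$, this contradicts \eqref{eq:contradiction}.

Near a stationary point, \eqref{eq:reduced_inequality} and
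\eqref{eq:main_comparison} give
$|F(z)-F(\bar z)|\le\cG(z)+C\cG(z)^{1/(2\theta)}$.
Treating $\cG(z)\le1$ and $\cG(z)>1$ separately proves the first inequality
in \eqref{eq:intro}. The second is Lemma~\ref{lem:gap}.
Finally, $F$ is coercive and, by compactness of $K$, weakly sequentially
lower semicontinuous. It attains its minimum, and Lemma~\ref{lem:global}
proves (ii).
\end{proof}

\subsection{Two hypotheses that cannot be dropped}
Recall that $F$ has the K\L\ property at $\bar z$ if there is a continuous
concave function $\Psi$ on some $[0,\delta)$, with $\Psi(0)=0$ and
continuous positive derivative on $(0,\delta)$, such that
\[
 \Psi'\bigl(F(z)-F(\bar z)\bigr)\dist(0,\partial F(z))\ge1
\]
for all $z$ near $\bar z$ with $0<F(z)-F(\bar z)<\delta$.
Theorem~\ref{thm:main}(i) gives $\Psi(r)=Cr^{1-\theta}$.
In the following examples, $\Omega=(-1,1)$, $\beta=1$, and $\Phi$ is
analytic near $K\bar z$, but no such $\Psi$ exists.

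\begin{example}[A smooth kernel]\label{ex:smooth}
Let $\alpha=1$. Let $b\in C_c^\infty(0,1)$ be a sum of nonzero nonpositive
bumps with disjoint supports that accumulate at $1/2$, with
$\norm{b'''}_\infty<1$. Let $k$ be the odd function whose restriction to
$[0,1]$ is the inverse of $t\mapsto t+b''(t)$. Then $k$ is smooth and
increasing. Put $Kz=(k,z)$.

For $v>2$, the function $S(vk)$ is $v$ times the truncation of $k$ at the
levels $\pm t$, where $v\int_0^1(k-t)_+\dd x=1$.
Since $J^*(g)=\frac12\norm{Sg}^2$, integration gives
\[
 \frac1v=\frac{(1-t)^2}2+b'(t),\qquad
 J^*(vk)=v^2\Bigl(t^2-\frac23t^3-2tb'(t)+2b(t)\Bigr).
\]
For $b=0$, the last expression is
$e(v)=\frac13v^2-2v+\frac43\sqrt{2v}$, and $e''(8)>0$.
Let $-\Phi$ be the local Legendre transform of $e$, which is analytic near
$e'(8)$. If $v$ is near $8$ and is a critical point of
$D(v)\defeq e(v)-J^*(vk)$, then $z=S(vk)$ satisfies $Kz=e'(v)$.
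It is therefore stationary, with $F(z)=D(v)$.

Where $b'(t)=0$, we have $D(v)=-2v^2b(t)$. Thus $D$ vanishes at both ends
of each bump and has a positive maximum in between. We obtain stationary
points with positive values that converge to the stationary point
$\bar z=S(8k)$. Their values tend to $F(\bar z)=0$, so the K\L\ property
fails.
\end{example}

\begin{example}[No $L^2$ cost]\label{ex:alpha}
Let $\alpha=0$, $\mu_1=1-x^2$, and $\mu_2=x\mu_1$. Define
\[
 Kz=-\bigl((\mu_1',z),(\mu_2',z)\bigr),\qquad
 \Phi(y)=y_2^4-n(y),\qquad n(y)=\frac{y_1^3}{y_1^2-y_2^2}.
\]
For $z_s=1_{(s,1)}$, we have $Kz_s=(\mu_1(s),\mu_2(s))$, $n(Kz_s)=1$, and
$F(z_s)=\mu_2(s)^4$. Moreover, $\nabla f_0(z_s)=m_s'$ with
$m_s\defeq-\nabla\Phi(Kz_s)\cdot(\mu_1,\mu_2)$.
Homogeneity of $n$ and differentiation of $n(Kz_s)=1$ give
$m_s(s)=1+O(s^4)$ and $m_s'(s)=O(s^3)$ as $s\downarrow0$.
Also $m_s\to\mu_1$ in $C^2$.

For small $s\ge0$, the function $\tilde m_s\defeq\min\{1,m_s/m_s(s)\}$
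vanishes at $\pm1$, has modulus at most one, and equals one at $s$.
Hence $-\tilde m_s'\in\partial\TV(z_s)$. The truncation acts on an interval
of length $O(s^3)$ on which $m_s'=O(s^3)$. Consequently,
\[
 \dist(0,\partial F(z_s))\le\norm{m_s'-\tilde m_s'}\le Cs^4\le CF(z_s).
\]
The point $z_0$ is stationary with value zero. The K\L\ property would
require $\Psi'(r)\ge1/(Cr)$ for all small $r>0$, which is impossible.
\end{example}

\section{Trust-region convergence and number of outer trials}
\label{sec:trust}
In this section, $f_0$ is bounded below and has a globally Lipschitz
gradient. Let $L_f$ be a Lipschitz constant for the gradient of
$f\defeq f_0+\frac\alpha2\norm\cdot^2$. Let $W$ be a closed subspace of
$L^2(\Omega)$ with the $L^2$ inner product. It may be the whole space or a
finite element space. At $w\in W\cap\dom F$, define
\[
 \ell(s)\defeq-f'(w)[s]-\beta\TV(w+s)+\beta\TV(w),\qquad
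 \cD(t)\defeq\max_{s\in W}\Bigl\{\ell(s)-\frac{\norm s^2}{2t}\Bigr\}.
\]
The maximizer $p(t)$ is the proximal-gradient step. For a fixed $\tau>0$,
the stationarity measure is $\chi(w)\defeq\norm{p(\tau)}/\tau$.
The function $\ell$ is concave and $\ell(0)=0$. Strong concavity of the
maximized function, and the test step $\min\{1,t/t'\}p(t')$, give
\begin{equation}\label{eq:D_bounds}
 \cD(t)\ge\frac{\norm{p(t)}^2}{2t},\qquad
 \cD(t)\ge\frac12\ell(p(t)),\qquad
 \cD(t)\ge\min\{1,t/t'\}\,\cD(t').
\end{equation}

Set $\cG_W(w)\defeq\cD(1/\alpha)$. This is the gap \eqref{eq:gap} with the
supremum defining $J^*$ restricted to $W$. For a fixed $F_0>\inf F$, let
\begin{equation}\label{eq:omega}
 \omega_W\defeq\sup\{\cG(w)-\cG_W(w):w\in W,\ F(w)\le F_0\}.
\end{equation}
Thus $\omega_W$ is the largest energy error made by solving the linearized
problem in $W$, and $\omega_W=0$ for $W=L^2(\Omega)$.
Suppose that $\nabla f_0$ maps bounded sets to precompact sets, as it does
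under Assumption~\ref{ass:basic}. Then $\omega_{W_h}\to0$ for any spaces
$W_h$ that approximate smooth functions in $H^1$. Indeed, the energy error
tends to zero for each datum by strict approximation in
$\mathrm{BV}\cap L^2$, and it is equi-Lipschitz on bounded sets of data.

Following \cite{Antil}, a step $s$ is \emph{certified} at $t$ if a
primal--dual gap for the proximal problem is at most
$\sigma^2\norm s^2/(2t)$. Weak duality and strong convexity then give
\begin{equation}\label{eq:certified}
 \ell(s)\ge\cD(t)+\frac{1-\sigma^2}{2t}\norm s^2,\qquad
 \norm{s-p(t)}\le\sigma\norm s.
\end{equation}
We assume an inner procedure with finite gaps tending to zero
\cite[Assumption~3.6]{Antil}. For finite-dimensional $W\subset H^1(\Omega)$,
one is given by \cite[Theorem~5.3]{Antil}.

\begin{algorithm}[Relative-gap trust-region method {\cite[Algorithm~4.3]{Antil}}]
\label{alg:outer}
Fix $\sigma,\zeta,\gamma_c\in(0,1)$, $\nu\in(0,1]$, $\gamma_e>1$,
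$0<\eta_1<\eta_2<1$, $0<\Delta_0\le\Delta_{\max}$, and $b_{\max}$.
At $w^k$, write $\chi_k=\chi(w^k)$ and proceed as follows.
\begin{enumerate}
\item A gap test either stops the method with $\chi_k\le\varepsilon$ or
establishes $\chi_k>\frac{1-\sigma}{1+\sigma}\varepsilon$.
\item Take a self-adjoint $B_k$ with $\norm{B_k}\le b_{\max}$ and put
$\pred_k(s)=\ell(s)-\frac12(B_ks,s)$. Starting from
$\bar t_k=\min\{\tau,(1-\sigma)/(1+\norm{B_k})\}$, multiply $t$ by $\zeta$
until the certified step has norm at most $\Delta_k$.
Call this step $s_k^{\rm C}$ and its parameter $t_k$.
\item Take any $d_k\in W$ with $\norm{d_k}\le\Delta_k$ and
$\pred_k(d_k)\ge\nu\pred_k(s_k^{\rm C})$.
\item Form the ratio of $F(w^k)-F(w^k+d_k)$ to $\pred_k(d_k)$.
If it is below $\eta_1$, keep $w^k$ and multiply the radius by $\gamma_c$.
Otherwise accept $w^k+d_k$. If the ratio is at least $\eta_2$, also replace
the radius by $\min\{\gamma_e\Delta_k,\Delta_{\max}\}$.
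\end{enumerate}
\end{algorithm}

We use three facts from \cite[Lemmas~2.2, 2.3, and~4.4]{Antil}.
The norm $\norm{p(t)}$ is nondecreasing and $\norm{p(t)}/t$ is
nonincreasing. The function $\chi$ is Lipschitz with constant
$L_\chi=2/\tau+L_f$. There is $c_0>0$, depending only on $L_f$ and the
parameters, such that the ratio is at least $\eta_2$ whenever
$\Delta_k\le c_0\chi_k$.

\begin{lemma}[Decrease in terms of the gap]\label{lem:decrease}
If $F(w^0)\le F_0$, every accepted trial satisfies the first inequality in
\begin{equation}\label{eq:decrease}
 F(w^k)-F(w^{k+1})\ge c\,\cG_W(w^k),\qquad
 \norm{d_k}^2\le C\,\cG_W(w^k).
\end{equation}
The second holds if $d_k=s_k^{\rm C}$ or if $B_k\ge b_{\min}I$ for a fixed
$b_{\min}>0$. Moreover, $\Delta_k\ge c\chi_k$ for all $k$.
The constants are independent of $W$, $w^0$, and $\varepsilon$.
\end{lemma}
\begin{proof}
For $t\le1/L_f$, the descent lemma gives $\cD(t)\le F_0-\inf F$.
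By \eqref{eq:D_bounds}, $\chi_k\le\bar\chi$ for a uniform $\bar\chi>0$.
We show by induction that $\Delta_k\ge c_1\chi_k$, where
\[
 c_1\defeq\min\Bigl\{\frac{\Delta_0}{\bar\chi},\ \gamma_cc_0,\
       \frac{c_0}{1+c_0L_\chi},\ \frac{\gamma_e-1}{L_\chi}\Bigr\}.
\]
The first entry covers the initial radius and the radius $\Delta_{\max}$.
After a rejection, $\chi_{k+1}=\chi_k<\Delta_k/c_0$, and the second entry
applies. After an acceptance, $\chi_{k+1}\le\chi_k+L_\chi\Delta_k$.
If the ratio is below $\eta_2$, then $\chi_k<\Delta_k/c_0$, and the third
entry applies. In the remaining case,
$c_1\chi_{k+1}\le(1+c_1L_\chi)\Delta_k\le\gamma_e\Delta_k$.

Since $t_k\norm{B_k}\le1-\sigma^2$, inequality \eqref{eq:certified} gives
$\pred_k(s_k^{\rm C})\ge\cD(t_k)$. If $t_k=\bar t_k$, then
$\cD(t_k)\ge c\cD(\tau)$ by \eqref{eq:D_bounds}. Otherwise the certified
step at $t_k/\zeta$ was longer than $\Delta_k$, so
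\[
 \norm{p(t_k)}\ge\zeta\norm{p(t_k/\zeta)}
 \ge\zeta(1-\sigma)\Delta_k\ge c\norm{p(\tau)}.
\]
Let $\lambda=\norm{p(t_k)}/\norm{p(\tau)}\in[c,1]$. The steps $p(t_k)$ and
$\lambda p(\tau)$ have equal norms. Optimality and concavity give
\[
 2\cD(t_k)\ge\ell(p(t_k))\ge\ell(\lambda p(\tau))\ge\lambda\cD(\tau).
\]
In both cases, $\pred_k(d_k)\ge c\cD(\tau)\ge c\cG_W(w^k)$.
The acceptance rule proves the first inequality.

For the Cauchy step, $\norm{d_k}\le\norm{p(\tau)}/(1-\sigma)$, and
\eqref{eq:D_bounds} gives the second inequality. If $B_k\ge b_{\min}I$,
then $\pred_k(d_k)\ge0$ implies $\ell(d_k)\ge b_{\min}\norm{d_k}^2/2$.
Hence $\cD(2/b_{\min})\ge b_{\min}\norm{d_k}^2/4$, and
\eqref{eq:D_bounds} applies again.
\end{proof}

The summation argument in part (ii) below is the usual one for
\L ojasiewicz inequalities \cite{AMA,AB}.

\begin{theorem}[Outer trials and convergence of the iterates]\label{thm:trust}
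Let $f_0$ be bounded below with globally Lipschitz gradient, and let $F$
have the gap property, with exponent $\theta$ on $\{F\le F_0\}$.
Run Algorithm~\ref{alg:outer} from $w^0\in W$ with $F(w^0)\le F_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0<\varepsilon\le\frac12$ and $\omega_W\le\varepsilon^2$, the
number of outer trials is at most
\begin{equation}\label{eq:complexity}
 C\varepsilon^{-(2-1/\theta)}\quad\text{if }\theta>\tfrac12,\qquad
 C\log(1/\varepsilon)\quad\text{if }\theta=\tfrac12.
\end{equation}
Here $2-1/\theta<1$, and $C$ is independent of $W$, $w^0$, and $\varepsilon$.
\item Let $W=L^2(\Omega)$, omit the stopping test, and suppose that
$\chi_k>0$ for all $k$. Suppose that each trial has $d_k=s_k^{\rm C}$ or
$B_k\ge b_{\min}I$, with $b_{\min}>0$ fixed. Then
$\sum_k\norm{w^{k+1}-w^k}<\infty$, and $w^k$ converges in $L^2(\Omega)$ to
a stationary point $\bar w$. After $j$ accepted trials, the distance to
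$\bar w$ is $O(j^{-(1-\theta)/(2\theta-1)})$ if $\theta>\frac12$.
It decays geometrically in $j$ if $\theta=\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $r_k\defeq\dist(F(w^k),\cV)\le F_0-\inf F$.

(i) Every trial has $\cG_W(w^k)\ge c\chi_k^2\ge c\varepsilon^2$.
Consequently, $\cG(w^k)\le\cG_W(w^k)+\varepsilon^2\le C\cG_W(w^k)$.
By \eqref{eq:gap_property} and \eqref{eq:decrease}, an accepted trial
decreases $F$ by at least $c\max\{\varepsilon^2,r_k^{2\theta}\}$.
The values within distance $r$ of $\cV$ lie in $|\cV|$ intervals of length
$2r$, and $F(w^k)$ is nonincreasing. Thus at most $C(1+r^{1-2\theta})$
accepted trials have $r/2<r_k\le r$, and at most
$C(1+\varepsilon^{1/\theta-2})$ have $r_k\le\varepsilon^{1/\theta}$.
Summing over $r=2^i\varepsilon^{1/\theta}$ bounds the accepted trials by
\eqref{eq:complexity}. If $N_a$ acceptances and $N_r$ rejections precede
a trial, then
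\[
 c\varepsilon\le\Delta_k\le\Delta_0\gamma_c^{N_r}\gamma_e^{N_a}.
\]
Hence $N_r\le C(N_a+\log(1/\varepsilon))$, which proves (i).

(ii) There are infinitely many acceptances, since otherwise
$\Delta_k\to0$ while $\chi_k$ stays fixed and positive.
The values $F(w^k)$ decrease to a limit $F_\infty$, and
\eqref{eq:decrease} gives $\cG(w^k)\to0$.
By \eqref{eq:gap_property}, $F_\infty\in\cV$, so
$r_k=F(w^k)-F_\infty>0$ for large $k$. At each late accepted trial,
\[
 r_k-r_{k+1}\ge c\cG(w^k)
 \ge c\max\{r_k^{2\theta},\ r_k^\theta\norm{d_k}\}.
\]
Concavity of $r\mapsto r^{1-\theta}$ gives
$\norm{d_k}\le C(r_k^{1-\theta}-r_{k+1}^{1-\theta})$.
The sequence therefore has finite length, and its limit satisfies
$\norm{w^k-\bar w}\le Cr_k^{1-\theta}$ for large $k$.
Lemma~\ref{lem:gap} and continuity give $\bar w=Sg(\bar w)$.
If $\theta=\frac12$, each late acceptance multiplies $r_k$ by at most
$1-c$. If $\theta>\frac12$, it increases $r_k^{1-2\theta}$ by at least
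$(2\theta-1)c$. This proves the rates.
\end{proof}

\begin{remark}[Other metrics]
The convergence argument applies to any infinite sequence of accepted
steps satisfying \eqref{eq:decrease} with $\cG_W=\cG$.
Suppose that the quadratic form of the model lies between
$\alpha\norm d^2$ and $b_{\max}\norm d^2$, and that every accepted step
attains a fixed fraction of the unconstrained supremum of $\pred_k$.
Then \eqref{eq:D_bounds} gives \eqref{eq:decrease}, whichever norm defines
the trust region. The optional conic steps in \cite[Section~7]{Antil}
approximately minimize models of this type. We make no claim for Cauchy
steps taken in the $H^1$ metric.
\end{remark}

\section{Semilinear control problems with total variation}
\label{sec:pde}
Let $1\le N\le4$ and let $\Omega$ be as in Assumption~\ref{ass:basic}.
Let $D\supseteq\Omega$ be a bounded Lipschitz domain, $O\subseteq D$ an
open set, and $u_d\in L^2(O)$. Extend controls by zero and consider
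$F=f_0+J$ with
\begin{equation}\label{eq:pde}
 f_0(z)=\frac12\norm{u-u_d}_{L^2(O)}^2,\qquad
 -\Delta u+1_Ou^3=z,\quad u\in H_0^1(D).
\end{equation}
The choice $D=O=\Omega$ is the problem of \cite[Section~6]{Antil}, with
controls in $\mathrm{BV}\cap L^2$.

\begin{proposition}[Gap property for semilinear control]\label{prop:pde}
Suppose that one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $D=O=\Omega$, and the state equation is replaced by its Galerkin
form in a finite-dimensional space $V\subset H_0^1(\Omega)$ of functions
analytic near $\overline\Omega$, such as sine modes on a box.
\item $\overline\Omega\subset D$ and
$\overline\Omega\cap\overline O=\emptyset$.
\item $D=O=\Omega=(0,1)$, and $u_d$ is analytic near $[0,1]$.
\end{enumerate}
Then, for all $\alpha,\beta>0$, $F$ has the gap property. The map
$\nabla f_0$ is globally Lipschitz and takes bounded sets to precompact
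sets. In particular, Theorem~\ref{thm:trust} applies.
\end{proposition}

The control is undiscretized in all three cases, and the target is
arbitrary in (a) and (b). No second-order sufficient condition is assumed.
Cases (a) and (b) follow from Theorem~\ref{thm:main}. In case (c), the
adjoint need not be analytic in space, and a bound on the number of
switching points replaces Section~\ref{sec:levels}.
The proofs are in Appendix~\ref{app:pde}.

\appendix
\section{Analysis of the control problems}
\label{app:pde}

\subsection{Smoothness and factorization}
\begin{proof}[Proof of Proposition~\ref{prop:pde}, except for the gap property in case \textup{(c)}]
In cases (b) and (c), put $V=H_0^1(D)$. Give $V$ the norm
$\norm{\nabla\cdot}_{L^2}$. We follow \cite[Appendix~A.1]{Antil}.
Since $V\hookrightarrow L^4(D)$, the state operator is a strongly monotone
continuous polynomial from $V$ to $V^*$ with invertible derivative.
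Its inverse exists and is analytic. Thus the tracking term is an analytic
function $\Phi_0\ge0$ of the load in $V^*$.

Let $\lambda\in V$ be the adjoint and let $v_d\in V$ be the linearized
state for a load $d$. Then
$\Phi_0''[d,d]=\int_O(1-6u\lambda)v_d^2\dd x$ and
$\norm{v_d}_V\le\norm d_{V^*}$. The adjoint equation, with test function
$\lambda$, gives
\[
 \norm\lambda_V^2+3\norm{u\lambda}_{L^2(O)}^2
 \le|O|^{1/2}\norm{u\lambda}_{L^2(O)}+C\norm{u_d}_{L^2(O)}\norm\lambda_V.
\]
Both terms on the left are therefore bounded independently of the load,
and
\begin{equation}\label{eq:hessian_bound}
 |\Phi_0''[d,d]|\le C\norm d_{V^*}^2.
\end{equation}
Since $\nabla f_0=\lambda|_\Omega$, this proves the Lipschitz and
compactness claims in all three cases.

In case (a), take $H=V^*$, let $Kz$ be the load of $z$, and set
$\Phi=\Phi_0$. The range of $K^*$ is $V$, so Assumption~\ref{ass:basic}
holds.

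In case (b), choose $\psi\in C^\infty(\overline D)$ equal to one on $O$ and
zero near $\overline\Omega$. Take $H=V$ and $Kz=\psi(-\Delta)^{-1}z$, with
the Dirichlet Laplacian on $D$. The function
$\tilde u=u-(1-\psi)(-\Delta)^{-1}z$ agrees with $u$ on $O$ and solves the
state equation with load $-\Delta Kz$. Hence $f_0=\Phi\circ K$ with
$\Phi(y)=\Phi_0(-\Delta y)$. Moreover, $K^*v$ is the restriction to
$\Omega$ of $(-\Delta)^{-1}(-\psi\Delta v)$. This function has $H^1$ norm
at most $C\norm v_V$ and is harmonic in a fixed neighborhood of
$\overline\Omega$. Interior estimates for harmonic functions bound it in
$\cA_{2\rho}$ for small $\rho$. Theorem~\ref{thm:main} applies in both
cases.
\end{proof}

\subsection{The distributed problem on an interval}
We bound switching points by the Noetherian argument of Sussmann
\cite{Sussmann}. The next lemma is a form of his zero-counting lemma.

\begin{lemma}[Zeros on short intervals]\label{lem:zeros}
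Let absolutely continuous functions satisfy
$Y_k'=Y_{k+1}+\sum_{j\le k}c_{kj}Y_j$ for $0\le k<m$, where $Y_m=0$ and
$|c_{kj}|\le C$. On an interval of length at most $\delta(m,C)$, the
function $Y_0$ vanishes identically or has fewer than $m$ zeros.
\end{lemma}
\begin{proof}
Write $Y'=AY$. On a short interval, a fundamental matrix is close to the
identity and factors as $LU$, with $L$ unit lower triangular and $U$ upper
triangular. Then $\tilde Y=L^{-1}Y$ has coefficient matrix
$U'U^{-1}=L^{-1}AL-L^{-1}L'$. The left side is upper triangular.
The right side has ones on the superdiagonal and zeros above it.
Thus $\tilde Y_k'=a_k\tilde Y_k+\tilde Y_{k+1}$ with bounded $a_k$, where
$\tilde Y_0=Y_0$ and $\tilde Y_m=0$. If $Y_0$ has $m$ zeros, integrating
factors and Rolle's theorem give a zero of every $\tilde Y_k$.
Then $\tilde Y_{m-1},\ldots,\tilde Y_0$ vanish identically in turn.
\end{proof}

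\begin{proof}[Proof of the gap property in case \textup{(c)}]
Let $Kz\in\R^n$ contain the coefficients of $z$ in the first $n$
orthonormal sine functions $\phi=(\phi_1,\ldots,\phi_n)$.
By \eqref{eq:hessian_bound}, we can choose $n$ and $\kappa>0$ such that
$f_0''(z)[d,d]\ge-\frac\alpha4\norm d^2-\kappa|Kd|^2$ for all $z,d$.
The problem
\[
 G(y)\defeq\min_z\Bigl\{F(z)+\frac\kappa2|Kz-y|^2\Bigr\}
\]
is then strongly convex. Its minimizer $Z(y)$ is Lipschitz in $y$, and
$G$ is $C^1$ with $\nabla G(y)=\kappa(y-KZ(y))$.
If $\nabla G(y)=0$, then $Z(y)$ is stationary for $F$, with value $G(y)$.

Fix $z\in\dom F$ and put $\hat z=Sg(z)$. For every $z'$, the Hessian bound,
strong convexity of $J$, and Lemma~\ref{lem:gap} give
\[
 \begin{aligned}
 F(z')+\frac\kappa2|K(z'-z)|^2
 &\ge F(z)-\cG(z)+\frac\alpha2\norm{z'-\hat z}^2-\frac\alpha8\norm{z'-z}^2\\
 &\ge F(z)-2\cG(z)+\frac\alpha8\norm{z'-z}^2.
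 \end{aligned}
\]
Take $z'=Z(Kz)$ and use $G(Kz)\le F(z)$. This proves
\eqref{eq:reduced_comparison} with $r=|\nabla G|$.
The minimum of $F$ is attained because $L^2\hookrightarrow V^*$ is compact.
A $C^1$ subanalytic function satisfies \eqref{eq:reduced_inequality}
with $r=|\nabla G|$ at each critical point \cite{BDL}.
By Lemma~\ref{lem:global}, it remains to show that $G$ is subanalytic on
every closed ball.

Let $y$ range over such a ball, let $z=Z(y)$ have state $u$ and adjoint
$\lambda$, and set
\[
 v=\kappa(y-Kz),\qquad q=(v\cdot\phi-\lambda)/\alpha.
\]
Then $z=S(\alpha q)$. Since $q\in C^1[0,1]$, the function $z$ is Lipschitz
\cite{Porretta}. The optimality conditions provide $\mu\in C^1[0,1]$ with
zero boundary values, $|\mu|\le\beta/\alpha$, and $\mu'=z-q$, such that
$z$ is constant on each component of $\{|\mu|<\beta/\alpha\}$.
On the complementary set, $\mu'=0$ and hence $z=q$. Therefore
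$z'=\vartheta q'$ almost everywhere, with $\vartheta\in\{0,1\}$.
By Rolle's theorem, every component that does not reach $0$ or $1$ contains
a zero of $q'$.

The vector $\mathbf x=(x,v,u,u',\lambda,\lambda',z)$ stays in a compact box
$\mathcal C$ that is independent of $y$. It solves
\[
 \mathbf x'=A(\mathbf x)+\vartheta\,Y_0(\mathbf x)\,e_z,\qquad
 Y_0(\mathbf x)\defeq(v\cdot\phi'(x)-\lambda')/\alpha,
\]
where $e_z$ is the last coordinate vector and the analytic field $A$
encodes
\[
 x'=1,\quad v'=0,\quad u''=u^3-z,\quad
 \lambda''=3u^2\lambda-u+u_d,\quad z'=0.
\]
Define $Y_{k+1}=A\cdot\nabla Y_k$. Along the trajectory, $Y_0=q'$ and
$Y_k'=Y_{k+1}+\vartheta(\partial_zY_k)Y_0$.
The ring of analytic germs is Noetherian. Thus, near each point of
$\mathcal C$, some $Y_m$ is a combination of $Y_0,\ldots,Y_{m-1}$ with
analytic coefficients. Cover $\mathcal C$ by finitely many such
neighborhoods. The trajectories are uniformly Lipschitz, so
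Lemma~\ref{lem:zeros} applies on all intervals of a fixed short length.
Using overlapping intervals, we find that either $q$ is constant, and so
is $z$, or the number of zeros of $q'$ is bounded independently of $y$.

Consequently, the trajectory consists of a bounded number of arcs of the
two analytic fields $A$ and $A+Y_0e_z$, with $z$ monotone on each arc.
After a further bounded subdivision, the arcs are so short that both flows
are analytic for all initial points in $\mathcal C$.
Consider all continuous concatenations of this many short arcs that have
their nodes in $\mathcal C$, run from $x=0$ to $x=1$, satisfy
$u(0)=u(1)=0$, and have $z$ monotone on each arc.
Their nodes and lengths form a globally subanalytic set, since that class
is closed under projections and complements \cite{DM}.
Each concatenation defines a control whose state is $u$.
Its cost $F(z)+\frac\kappa2|Kz-y|^2$ is globally subanalytic in these
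parameters and $y$: the integrals along arcs are analytic, and $\TV(z)$ is
the sum of the absolute increments of $z$. The family contains $Z(y)$.
Hence $G$ is the infimum of this cost over the family and is subanalytic
on the ball.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{Antil} H. Antil.
Relative primal--dual gap certificates for operator-composite trust-region
methods. arXiv:2609.27348, 2026.

\bibitem{AB} H. Attouch and J. Bolte.
On the convergence of the proximal algorithm for nonsmooth functions
involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems.
\emph{Math. Program.}, 137:91--129, 2013.

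\bibitem{BDL} J. Bolte, A. Daniilidis, and A. Lewis.
The \L ojasiewicz inequality for nonsmooth subanalytic functions with
applications to subgradient dynamical systems.
\emph{SIAM J. Optim.}, 17:1205--1223, 2007.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, and L. Mazet.
Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg,
convexity. \emph{Trans. Amer. Math. Soc.}, 362:3319--3363, 2010.

\bibitem{CCN} V. Caselles, A. Chambolle, and M. Novaga.
The discontinuity set of solutions of the TV denoising problem and some
extensions. \emph{Multiscale Model. Simul.}, 6:879--894, 2007.

\bibitem{Chill} R. Chill.
On the \L ojasiewicz--Simon gradient inequality.
\emph{J. Funct. Anal.}, 201:572--601, 2003.

\bibitem{CES} O. Chodosh, M. Engelstein, and L. Spolaor.
The Riemannian quantitative isoperimetric inequality.
\emph{J. Eur. Math. Soc.}, 25:1711--1741, 2023.

\bibitem{DDP} Y. De Castro, V. Duval, and R. Petit.
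Exact recovery of the support of piecewise constant images via total
variation regularization. \emph{Inverse Problems}, 40, 2024.

\bibitem{DM} L. van den Dries and C. Miller.
Geometric categories and o-minimal structures.
\emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{FM} P. M. N. Feehan and M. Maridakis.
\L ojasiewicz--Simon gradient inequalities for analytic and Morse--Bott
functions on Banach spaces. \emph{J. Reine Angew. Math.}, 765:35--67, 2020.

\bibitem{FGP} P. Frankel, G. Garrigos, and J. Peypouquet.
Splitting methods with variable metric for Kurdyka--\L ojasiewicz functions
and general convergence rates.
\emph{J. Optim. Theory Appl.}, 165:874--900, 2015.

\bibitem{GT} D. Gilbarg and N. S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, 2001.

\bibitem{GNP} R. Grimaldi, S. Nardulli, and P. Pansu.
Semianalyticity of isoperimetric profiles.
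\emph{Differential Geom. Appl.}, 27:393--398, 2009.

\bibitem{HMT} H. Hamaguchi, N. Marumo, and A. Takeda.
The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained
optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

\bibitem{HM} D. Hauer and J. M. Maz\'on.
Kurdyka--\L ojasiewicz--Simon inequality for gradient flows in metric
spaces. \emph{Trans. Amer. Math. Soc.}, 372:4917--4976, 2019.

\bibitem{Maggi} F. Maggi.
\emph{Sets of Finite Perimeter and Geometric Variational Problems}.
Cambridge University Press, 2012.

\bibitem{Porretta} A. Porretta.
On the regularity of the total variation minimizers.
\emph{Commun. Contemp. Math.}, 23, 2021. arXiv:1909.01695.

\bibitem{Simon} L. Simon.
Asymptotics for a class of non-linear evolution equations, with
applications to geometric problems. \emph{Ann. of Math.}, 118:525--571, 1983.

\bibitem{Sussmann} H. J. Sussmann.
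A bang-bang theorem with bounds on the number of switchings.
\emph{SIAM J. Control Optim.}, 17:629--651, 1979.

\bibitem{Tamanini} I. Tamanini.
\emph{Regularity Results for Almost Minimal Oriented Hypersurfaces in $\R^n$}.
Quaderni del Dipartimento di Matematica dell'Universit\`a di Lecce, 1984.

\bibitem{Tomi} F. Tomi.
On the local uniqueness of the problem of least area.
\emph{Arch. Rational Mech. Anal.}, 52:312--318, 1973.
\end{thebibliography}

\end{document}
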